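\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,natbib,hyperref}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{{\bf X}}
\newcommand{\B}{{\bf B}}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\mE}{\mathcal E}
\newcommand{\mG}{\mathcal G}
\newcommand{\mR}{\mathcal R}
\newcommand{\mK}{\mathcal K}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\hM}{\widehat M}
\newcommand{\hC}{\widehat C}
\newcommand{\hJ}{\widehat J}
\newcommand{\hS}{\widehat S}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
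\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Root-$n$ Rates and the Exact Regularization Threshold for Kernel Envelope Reduction of Predictor Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the kernel response envelope estimator used by Soale (2026) to reduce a metric-space-valued predictor jointly with a Euclidean predictor. With ridge parameter $\lambda$, its known error bound is $O_P(\lambda^{-3/2}n^{-1/2})$. That bound gives consistency only for $\lambda\gg n^{-1/3}$ and requires the envelope to equal the range of the regression operator. We drop the range condition and prove the rate $n^{-1/2}$ uniformly over bounded $\lambda\gg n^{-1}$, with no new assumption. Under conditional moment assumptions, we then determine exactly how small $\lambda$ may be. For a given law of the object, the estimator is consistent in every envelope model if and only if an explicit function of $\lambda$ and the Gram matrix tends to zero in probability. In that case it is also root-$n$ consistent and asymptotically normal in Hilbert--Schmidt norm. The envelope dimension can be selected consistently, and on regular supports the exponent in the known rate for the second-stage Euclidean reduction is doubled. Three examples give the threshold explicitly.
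\end{abstract}

\noindent{\bf Keywords} multimodal data $\cdot$ sufficient dimension reduction $\cdot$ response envelope $\cdot$ ridge regularization $\cdot$ order determination

%==============================================================
\section{Introduction}\label{sec:intro}
%==============================================================
Many regressions contain both a vector of covariates $\X\in\R^p$ and an object $\mZ$, such as a curve, a distribution or a covariance matrix. \citet{soale2026} reduces the two in sequence, building on \citet{yin2015}. Stage~1 fits a response envelope \citep{cook2010} to the kernel feature of $\mZ$ by minimizing a log-determinant objective with ridge parameter $\lambda$. Stage~2 reduces $\X$ given the fitted scores, using the outer product of gradients (OPG) of \citet{xia2002}.

Theorem~3 of that paper bounds the first-stage error by $O_P(\lambda^{-3/2}n^{-1/2})$, provided that the envelope equals the range of the regression operator and has known dimension. The bound loses the root-$n$ rate as soon as $\lambda\to0$. It also does not explain why very small penalties work: the simulations there use $n=300$ and $\lambda=10^{-6}$, for which $\lambda^{-3/2}n^{-1/2}$ exceeds $10^7$. The condition $\lambda\gg n^{-1/3}$ is familiar from kernel canonical correlation analysis \citep{fukumizu2007}.

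In fixed dimension, the unregularized estimator is root-$n$ consistent \citep{cook2010,cook2016}, and its dimension can be selected consistently \citep{zhangmai2018}. The functional envelopes of \citet{su2023} and \citet{wu2025} are fitted through a multivariate envelope model in basis coordinates. The root-$n$ theorem of the latter paper assumes that the chosen finite basis captures the regression operator. \citet{kwon2023} and \citet{jacobson2025} penalize the regression fit for a Euclidean response. A different route uses Krylov sequences \citep{cook2013,zhang2018}, which avoid inverting the covariance operator but define other estimators. To our knowledge, the bound of \citet{soale2026} is the only one available for the regularized log-determinant estimator in infinite dimension.

We make four contributions. 1) We prove an error bound whose constant does not depend on $\lambda$. It gives the rate $n^{-1/2}$ uniformly over bounded $\lambda\gg n^{-1}$, without the range condition, and leads to consistent selection of the envelope dimension. 2) In nondegenerate models, we show that the estimator is root-$n$ consistent and asymptotically linear whenever it is consistent. 3) We give a necessary and sufficient condition for consistency, valid for every bounded kernel and computable from the Gram matrix. 4) We sharpen the second-stage bound in Theorem~4 of \citet{soale2026}, doubling its exponent on regular supports. All four results concern the original estimators.

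Section~\ref{sec:model} gives the framework and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} works out three examples. Section~\ref{sec:conc} discusses limitations. All proofs are in the Appendix.

%==============================================================
\section{The envelope framework}\label{sec:model}
%==============================================================
\subsection{Setup}
Let $Y\in\R$, let $\X\in\R^p$ with $p\ge2$, and let $\mZ$ take values in a separable metric space. Fix a continuous positive semidefinite kernel $\kappa$ with reproducing kernel Hilbert space $\mathfrak M$. Put $\Phi=\kappa(\cdot,\mZ)$ and $\widetilde\Phi=\Phi-\E\Phi$. For transformations $f_1,\dots,f_r$ of the response, let $W=(f_1(Y),\dots,f_r(Y),\X^\top)^\top\in\R^q$. Our first-stage results do not use this form of $W$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $|\cdot|$ for the determinant of a matrix. A scalar added to an operator stands for that multiple of the identity. For a subspace $\mG$, the orthogonal projection is $P_\mG$, and $Q_\mG=I-P_\mG$. Subspaces are compared by $d(\mG,\mG')=\|P_\mG-P_{\mG'}\|_\HS$.

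\subsection{The envelope}
Let $\Sigma=\cov(\Phi)$, $\Sigma_W=\cov(W)$ and $\Sigma_{ZW}=\cov(\Phi,W)$. Define
\[
\beta=\Sigma_{ZW}\Sigma_W^{-1},\qquad \varepsilon=\widetilde\Phi-\beta(W-\E W),\qquad C=\Sigma_{ZW}\Sigma_W^{-1/2},
\]
and $M=\cov(\varepsilon)=\Sigma-CC^*$.

\begin{definition}
The \emph{envelope} $\mE$ is the smallest closed subspace of $\mathfrak M$ that contains $\ran\beta=\ran C$ and is invariant under $M$.
\end{definition}

\begin{assumption}\label{ass:basic}
(a) $\sup_z\kappa(z,z)\le\bar\kappa<\infty$. (b) $\E\|W\|^4<\infty$ and $\Sigma_W>0$. (c) $1\le u=\dim\mE<\infty$.
\end{assumption}

This is Assumption~6(a)--(c) of \citet{soale2026}. We omit its part (d), $\ran\beta=\mE$, so $u$ may exceed $q$. Let $\Gamma:\R^u\to\mathfrak M$ be an isometry onto $\mE$, and put
\[
T=\Gamma^*\widetilde\Phi,\qquad V=Q_\mE\widetilde\Phi,\qquad \Omega=\Gamma^*M\Gamma,\qquad \Upsilon=\Gamma^*CC^*\Gamma .
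\]
The envelope reduces both $M$ and $\Sigma$, and these operators agree on $\mE^\perp$. Since $\ker\Sigma=\ker M\cap\ker C^*$ is orthogonal to $\mE$, we have $\Gamma^*\Sigma\Gamma=\Omega+\Upsilon>0$.

If $V\indep W\mid T$ and $f_1$ is injective, then $Y\indep\mZ\mid(\X,T)$ \citep[Theorem~2]{soale2026}. This makes $T$ a sufficient reduction of $\mZ$. Our convergence results do not need that condition.

%==============================================================
\section{The sequential estimator}\label{sec:est}
%==============================================================
Let $(\X_i,Y_i,\mZ_i)$, $i\le n$, be independent copies of $(\X,Y,\mZ)$. Sample covariances are centered and have divisor $n$. We work on the event $\{\hSig_W>0\}$, whose probability tends to one.

{\bf Stage 1: Kernel response envelope.} Put $\hC=\hSig_{ZW}\hSig_W^{-1/2}$, $\hM=\hSig-\hC\hC^*\ge0$ and $\mR=\ran\hSig$. For a subspace $\mG\subseteq\mR$ with orthonormal basis $G$, let
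\begin{equation}\label{eq:J}
\hJ_\lambda(\mG)=\log|G^*(\hM+\lambda)G|+\log|G^*(\hSig+\lambda)^{-1}G| .
\end{equation}
The estimator $\hE_\lambda$ is any minimizer of \eqref{eq:J} over the $u$-dimensional subspaces of $\mR$. This is the operator form analyzed in Theorem~3 of \citet{soale2026}. Given an orthonormal basis $\widehat\Gamma$ of $\hE_\lambda$, the scores are $\widehat T_i=\widehat\Gamma^*(\Phi_i-\bar\Phi)$. Under Assumption~\ref{ass:basic}, Chebyshev's inequality for Hilbert-space averages gives
\[
\delta_n:=\|\hSig-\Sigma\|_\HS+\|\hC-C\|_\HS+\|\hM-M\|_\HS=O_P(n^{-1/2}).
\]

{\bf Stage 2: Partial OPG.} Let $U=(\X,T)\in\R^s$, where $s=p+u\ge3$. Define
\[
m_k(U)=\E\{f_k(Y)\mid U\},\qquad \mathsf M=\sum_{k\le r}\E\{\nabla_xm_k(U)\nabla_xm_k(U)^\top\}.
\]
Let $\B\in\R^{p\times d_x}$ be an orthonormal basis of the partial central subspace of $Y$ on $\X$ given $T$. Put $\widehat U_i=(\X_i,\widehat T_i)$. For each $j$ and $k$, regress $f_k(Y_i)$ on $(1,\widehat U_i-\widehat U_j)$ with weights $\mK\{(\widehat U_i-\widehat U_j)/h\}$, and let $\widehat b_{jk}$ be the slope in $\X$. The estimator $\widehat\B$ consists of the leading $d_x$ eigenvectors of $\widehat{\mathsf M}=n^{-1}\sum_{j,k}\widehat b_{jk}\widehat b_{jk}^\top$. We use a common bandwidth, the default in \citet{soale2026}, and as in the theory of that paper we omit the preliminary standardization.

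%==============================================================
\section{Theoretical properties}\label{sec:theory}
%==============================================================
Fix $\Lambda<\infty$. The constants $c,K>0$ may depend on the population, the kernels and $\Lambda$, but never on $n$ or $\lambda$. A supremum over $\lambda$ also runs over all minimizers, and is read in outer probability where necessary.

\subsection{Rate and limit law of Stage 1}
\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:basic} there are $c,K>0$ such that, almost surely,
\[
d(\hE_\lambda,\mE)\le K\delta_n\qquad\text{for every }\lambda\in(0,\Lambda]\text{ with }\delta_n^2\le c\lambda .
\]
In particular, if $\lambda_n\le\Lambda$ and $n\lambda_n\to\infty$, then
\begin{equation}\label{eq:uniform}
\sup_{\lambda_n\le\lambda\le\Lambda}d(\hE_\lambda,\mE)=O_P(n^{-1/2}).
\end{equation}
\end{theorem}

Since \eqref{eq:uniform} is uniform, it covers every data-driven choice of $\lambda$ in $[\lambda_n,\Lambda]$, including cross-validation. The dimension $u$ can be estimated by a criterion of the type studied by \citet{zhangmai2018} in fixed dimension.

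\begin{corollary}\label{cor:order}
Suppose that Assumption~\ref{ass:basic} holds, $0<\lambda_n\le\Lambda$, $a_n\to0$ and $n\lambda_na_n\to\infty$. Set $\hJ_\lambda(\{0\})=0$, and let $\widehat u$ be the dimension of a minimizer of $\hJ_{\lambda_n}(\mG)+a_n\dim\mG$ over all subspaces of $\mR$. Then $P(\widehat u=u)\to1$.
\end{corollary}

Let $(v_j)$ be an orthonormal basis of $\mE^\perp$ with $\Sigma v_j=\mu_jv_j$, and put $\Omega_\lambda=\Omega+\lambda$. For $\Omega>0$ and $\lambda\in[0,\Lambda]$, define the random operator $\psi_\lambda:\R^u\to\mE^\perp$ by
\begin{equation}\label{eq:psi}
\psi_\lambda=\sum_j\langle v_j,V\rangle\,v_j\,\big\{T-(\mu_j+\lambda)\Omega_\lambda^{-1}\Gamma^*\varepsilon\big\}^\top\big\{(\mu_j-\Omega)^2\Omega_\lambda^{-1}+\Upsilon\big\}^{-1}.
\end{equation}
The inverses in \eqref{eq:psi} exist and are uniformly bounded, as the next proof shows. No gap is needed between the spectra of $M$ on $\mE$ and on $\mE^\perp$.

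\begin{theorem}\label{thm:clt}
Suppose that Assumption~\ref{ass:basic} holds and $\Omega>0$. There is $c_0>0$ such that, uniformly over all $\lambda\in(0,\Lambda]$ and minimizers with $d(\hE_\lambda,\mE)\le c_0$, we have $d(\hE_\lambda,\mE)=O_P(n^{-1/2})$ and
\begin{equation}\label{eq:linear}
\Big\|P_{\hE_\lambda}-P_\mE-\frac1n\sum_{i=1}^n(\psi_{\lambda,i}\Gamma^*+\Gamma\psi_{\lambda,i}^*)\Big\|_\HS=O_P(n^{-1}).
\end{equation}
Consequently, suppose that $\lambda_n\in(0,\Lambda]$ converges in probability to a constant $\lambda_0\ge0$ and that $\hE_{\lambda_n}$ is consistent. Then $n^{1/2}(P_{\hE_{\lambda_n}}-P_\mE)$ converges in law, in the Hilbert--Schmidt space, to a centered Gaussian element with the covariance of $\psi_{\lambda_0}\Gamma^*+\Gamma\psi_{\lambda_0}^*$.
\end{theorem}

The condition $\Omega>0$ says that no nonzero linear combination of $W$ is exactly an affine function of $T$. Theorem~\ref{thm:clt} places no lower bound on $\lambda$, so it remains only to decide when the estimator is consistent.

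\subsection{The exact range of consistency}
Let $\mathbf K$ be the centered Gram matrix of $\mZ_1,\dots,\mZ_n$, and let $\widehat\mu_1\ge\dots\ge\widehat\mu_n=0$ be the eigenvalues of $\mathbf K/n$. The ridge smoother $H_t=\mathbf K(\mathbf K+nt)^{-1}$ has residual degrees of freedom
\[
\nu(t)=\tr(I-H_t)=\sum_{j=1}^n\frac{t}{t+\widehat\mu_j}.
\]
Our criterion is the largest logarithmic derivative of $\nu$ above $\lambda$:
\begin{equation}\label{eq:chi}
\chi_n(\lambda)=\sup_{t\ge\lambda}\frac{t\nu'(t)}{\nu(t)}=\sup_{t\ge\lambda}\frac{\tr\{H_t(I-H_t)\}}{\tr(I-H_t)} .
\end{equation}
It does not involve $\X$ or $Y$.

\begin{assumption}\label{ass:cond}
(a) $\E(W\mid\mZ)$ is an affine function of $T$. (b) Almost surely, $\cov(W\mid\mZ)\ge\sigma^2I$ and $\E(\|W\|^4\mid\mZ)\le K$, for constants $\sigma,K>0$.
\end{assumption}

Given Assumption~\ref{ass:basic}, part (a) is automatic when $\mathfrak M+\R$ is dense in $L_2(P_\mZ)$, which is Assumption~3(b) of \citet{soale2026}. Indeed, the residual from the linear regression of $W$ on $T$ is uncorrelated with $T$ and $V$. It is therefore orthogonal to $\mathfrak M+\R$.

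\begin{theorem}\label{thm:exact}
Fix the law of $\mZ$ and a bounded kernel with $\Sigma\ne0$, and let $\lambda_n\in(0,\Lambda]$.

(a) Suppose that $\chi_n(\lambda_n)\to0$ in probability, where $\lambda_n$ may depend on all the data. Then, for every $W$ satisfying Assumptions~\ref{ass:basic} and~\ref{ass:cond}, we have $\Omega>0$, and \eqref{eq:uniform} and \eqref{eq:linear} hold uniformly on $[\lambda_n,\Lambda]$.

(b) Suppose that $\lambda_n$ depends at most on $\mZ_1,\dots,\mZ_n$, and that $\chi_n(\lambda_n)$ does not tend to zero in probability. Then for each $q\ge2$ there is a bounded $W\in\R^q$ satisfying Assumptions~\ref{ass:basic} and~\ref{ass:cond} for which no choice of minimizers $\hE_{\lambda_n}$ is consistent. The law of $(\mZ,W)$ does not depend on $n$, and it satisfies $u=1$, $\mE=\ran\beta$ and $\mZ\indep W\mid T$.
\end{theorem}

A simple sufficient condition uses the effective dimension $\mathcal N(\lambda)=\tr\{\Sigma(\Sigma+\lambda)^{-1}\}$ of kernel ridge regression \citep{caponnetto2007}.

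\begin{proposition}\label{prop:eff}
We have $\chi_n(\lambda)\le\tr H_\lambda/(n-\tr H_\lambda)$ and $\E\tr H_\lambda\le\mathcal N(\lambda)$. For deterministic $\lambda_n$, it follows that $\chi_n(\lambda_n)\to0$ in probability if $\mathcal N(\lambda_n)=o(n)$, and in particular if $\liminf n\lambda_n>0$.
\end{proposition}

\begin{remark}
(a) {\it The rate is exact.} Under Assumption~\ref{ass:cond}, $\cov(\Gamma^*\varepsilon\mid\mZ)$ dominates a positive multiple of $\Upsilon\ne0$. Every term of \eqref{eq:psi} with $\mu_j>0$ therefore has positive variance. The Gaussian limit is nonzero unless $V=0$.

(b) {\it The meaning of the criterion.} The objective rewards correlation with $W$ and penalizes directions that mix eigenvectors of $\hSig+\lambda$ with very different eigenvalues. A spurious direction can succeed only by combining many eigenvectors with comparable eigenvalues. The numerator in \eqref{eq:chi} counts the eigenvalues of order $t$, and the denominator counts those of order $t$ or smaller.
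\end{remark}

\subsection{Perturbation of Stage 2}
We retain conditions (D1)--(D5) of \citet{soale2026}, in the following form. Write $v(z)=(1,z^\top)^\top$ for $z=(z_x,z_t)\in\R^s$.

\begin{assumption}\label{ass:D}
(D1) $U$ has compact support $\mathcal D$, on which its density is Lipschitz and bounded away from zero. For all $x\in\mathcal D$ and small $h$, $\int_{\{z:\,x+hz\in\mathcal D\}}\mK vv^\top dz\ge cI$.
(D2) $\mK(z)=K_x(\|z_x\|)K_t(\|z_t\|)$ is nonnegative, Lipschitz, and zero unless $\|z_x\|,\|z_t\|\le1$.
(D3) $h\to0$ and $nh^{s+2}/\log n\to\infty$.
(D4) Each $f_k$ is bounded, and each $m_k$ is the restriction to $\mathcal D$ of a $C^2$ function with bounded derivatives.
(D5) $\spn\mathsf M=\spn\B$.
\end{assumption}

Let $\pi_h$ be the probability that the ball of radius $2h$ about $U$ is not contained in $\mathcal D$.

\begin{theorem}\label{thm:stage2}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:D} hold. Let $\lambda$ be chosen in any way from an interval $[\lambda_n,\Lambda]$ covered by Theorem~\ref{thm:rate} or Theorem~\ref{thm:exact}(a). Then
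\begin{equation}\label{eq:stage2}
\|P_{\widehat\B}-P_\B\|_\HS=O_P\Big(h\pi_h+h^2+\frac1{nh^{s+2}}+\frac1{n^{1/2}h^2}\Big).
\end{equation}
With probability tending to one, exactly $d_x$ eigenvalues of $\widehat{\mathsf M}$ exceed $\{h+(nh^{s+2})^{-1}+n^{-1/2}h^{-2}\}^{1/2}$.
\end{theorem}

The bound in Theorem~4 of \citet{soale2026} is
\[
O_P\big[h+\{\log n/(nh^{s+2})\}^{1/2}+\lambda^{-3/2}n^{-1/2}h^{-3}\big].
\]
With $s_*=\max(s,4)$, it is at best $n^{-1/(s_*+4)}$, even for fixed $\lambda$. The bound \eqref{eq:stage2} is never of larger order. If $\mathcal D$ is convex or has a Lipschitz boundary, then $\pi_h=O(h)$, and the choice $h\asymp n^{-1/(s_*+4)}$ gives the rate $n^{-2/(s_*+4)}$. For observed covariates, the gain from averaging the local gradient errors is known \citep{xia2002,xia2007}; Theorem~\ref{thm:stage2} obtains it with estimated scores.

%==============================================================
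\section{Examples}\label{sec:examples}
%==============================================================
Call a deterministic sequence $\lambda_n\in(0,\Lambda]$ \emph{admissible} for a law of $\mZ$ if $\chi_n(\lambda_n)\to0$ in probability. By Theorem~\ref{thm:exact}, this is equivalent to consistency for all $W$ satisfying Assumptions~\ref{ass:basic} and~\ref{ass:cond}, and also to root-$n$ consistency for all such $W$. Fix $\gamma>0$.

{\it Example 1: Functional predictor.} Let $\mZ\in L^2(0,1)$ and $\kappa(z,z')=\exp(-\gamma\|z-z'\|^2)$.

{\it Example 2: Matrix predictor.} Let $\mZ$ have a bounded density on a bounded subset of $\R^D$, and let $\kappa(z,z')=\exp(-\gamma\|z-z'\|)$. Positive-definite $k\times k$ matrices under the Frobenius distance have $D=k(k+1)/2$.

{\it Example 3: Distributional predictor.} Let $\mZ$ be a random translate of a fixed distribution on $\R$, under the 2-Wasserstein distance. We identify $\mZ$ with the shift, assume that the shift has a bounded density on $[0,1]$, and take $\kappa(z,z')=\exp\{-\gamma(z-z')^2\}$.

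\begin{proposition}\label{prop:examples}
(a) In Example~1, $\lambda_n$ is admissible for every law of $\mZ$ if and only if $\liminf n\lambda_n>0$.

(b) In Example~2, $\lambda_n$ is admissible if and only if $n^{1+1/D}\lambda_n\to\infty$.

(c) In Example~3, $\lambda_n=n^{-\theta n}$ is admissible for $0<\theta<1$ and is not admissible for $\theta>1$. For $0<\theta<1$, $n^{-1}\tr H_{\lambda_n}\to\theta$ in probability.
\end{proposition}

By part (a) and Proposition~\ref{prop:eff}, the distribution-free threshold is exactly $n^{-1}$. Part (c) shows that a small effective dimension is not necessary. The ridge smoother may use $99\%$ of the degrees of freedom while the envelope estimator remains root-$n$ consistent and asymptotically normal.

%==============================================================
\section{Conclusion}\label{sec:conc}
%==============================================================
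A shrinking ridge does not slow the kernel response envelope estimator until it causes inconsistency, and the criterion $\chi_n$ determines when that can happen. The range condition of \citet{soale2026} is unnecessary, and both structural dimensions can be estimated consistently.

The theory concerns global minimizers, a fixed kernel and a finite-dimensional envelope. Necessity in Theorem~\ref{thm:exact} refers to consistency in all models, and does not exclude consistency for a particular strong signal. We do not claim that \eqref{eq:stage2} is optimal among all estimators. With observed covariates, other procedures attain the root-$n$ rate under further conditions \citep{hristache2001,xia2007}.

Open questions include a data-driven kernel scale and the behavior of the minimum average variance refinement with estimated scores.

\appendix
%==============================================================
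\section{Proofs}
%==============================================================
\subsection{Proofs for Stage 1}
Write $\delta=\delta_n$, $A=\hSig+\lambda$ and $N=\hM+\lambda=A-\hC\hC^*$. Then $\lambda\le N\le A\le\bar\kappa+\Lambda$. The finite-dimensional space $\mR$ reduces $A$ and $N$ and contains $\ran\hC$. For $\mG\subseteq\mR$ with orthonormal basis $G$, put $Q=Q_\mG$ and
\[
N_G=G^*NG,\quad A_G=G^*AG,\quad \Theta=(G^*A^{-1}G)^{-1},\quad R_M=Q\hM G,\quad R_C=Q\hC .
\]
Thus $\hJ_\lambda(\mG)=\log|N_G|-\log|\Theta|$. The Schur complement $\Theta$ satisfies
\begin{equation}\label{eq:schur}
a^\top\Theta a=\min\{\langle v,Av\rangle:G^*v=a\}.
\end{equation}
Define
\[
\hS_t=I_q-\hC^*(\hSig+t)^{-1}\hC>0,\qquad \Delta_\lambda(\mG)=\hJ_\lambda(\mG)-\log|\hS_\lambda| .
\]
When $\dim\mG=u$, put $\Xi=Q_\mE G$ and $x=\|\Xi\|_\HS=\|Q\Gamma\|_\HS=d(\mG,\mE)/\sqrt2$. By the polar decomposition we may choose $G$ with $\Gamma^*G$ positive semidefinite. Then
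\begin{equation}\label{eq:align}
G=\Gamma(I-\Xi^*\Xi)^{1/2}+\Xi,\qquad \|G-\Gamma\|_\HS\le d(\mG,\mE).
\end{equation}

The first lemma is a quantitative form of the determinant inequalities of \citet{cook2016}. It also uses the Krylov description of an envelope \citep{cook2013}.

\begin{lemma}\label{lem:excess}
Let $0<\lambda\le\Lambda$ and let $\mG\subseteq\mR$ have any dimension. Then $\Delta=\Delta_\lambda(\mG)$ satisfies
\begin{equation}\label{eq:excess}
\Delta=-\log\big|I-N_G^{-1/2}R_M^*N_\perp^{-1}R_MN_G^{-1/2}\big|+\log\big|I+R_C^*N_\perp^{-1}R_C\big|,
\end{equation}
where $N_\perp$ is the compression of $N$ to $\mR\ominus\mG$. Both terms are nonnegative. Moreover,

(i) $\|Q\Gamma\|_\HS\le K(\|R_M\|_\HS+\|R_C\|_\HS+\delta)$;

(ii) if $\Delta\le1$, then $\|Q\Gamma\|_\HS\le K(\Delta^{1/2}+\delta)$;

(iii) $\|A_G-\Theta\|\le K\Delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
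Take determinants on $\mR$, and let $A_\perp=N_\perp+R_CR_C^*$ be the compression of $A$. We have $|G^*A^{-1}G|=|A_\perp|/|A|$ and $|\hS_\lambda|=|N|/|A|$. Hence
\[
e^\Delta=\frac{|N_G||N_\perp|}{|N|}\cdot\frac{|A_\perp|}{|N_\perp|}.
\]
Since $|N|=|N_\perp||N_G-R_M^*N_\perp^{-1}R_M|$, this is \eqref{eq:excess}.

By the Cayley--Hamilton theorem, $\mE=\ran[C,MC,\dots,M^{u-1}C]$. So $\Gamma$ is this block operator times a fixed matrix. Induction in the identity
\[
QM^{j+1}C=(QMG)G^*M^jC+QM(QM^jC)
\]
gives $\|Q\Gamma\|_\HS\le K(\|QMG\|_\HS+\|QC\|_\HS)$, which implies (i). Next apply $-\log|I-E|\ge\tr E$ and $|I+E|\ge1+\tr E$ to the positive semidefinite matrices in \eqref{eq:excess}. This gives $\|R_M\|_\HS^2\le K\Delta$ and $\|R_C\|_\HS^2\le K(e^\Delta-1)$, and (ii) follows.

Finally, $GA_G^{-1}G^*\le A^{-1}$ gives
\[
|N_G|/|A_G|=|I-\hC^*GA_G^{-1}G^*\hC|\ge|\hS_\lambda|,
\]
so $|A_G|/|\Theta|\le e^\Delta$. By \eqref{eq:schur}, $\Theta\le A_G$. Every eigenvalue of $\Theta^{-1}A_G$ therefore lies in $[1,e^\Delta]$, and $0\le A_G-\Theta\le(1-e^{-\Delta})A_G$. This proves (iii).
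\end{proof}

Let $\mE_0=\mE\cap\ker M$, and let $P_+$ be the projection onto $\mE\ominus\mE_0$. For $v\in\mE_0$, the variable $\langle v,\Phi\rangle$ is almost surely an affine function of $W$. Its sample residuals vanish, so
\begin{equation}\label{eq:null}
\hM\mE_0=\{0\}\quad\text{almost surely}.
\end{equation}

\begin{lemma}\label{lem:compare}
For small enough $c$, the conditions $\delta^2\le c\lambda$ and $0<\lambda\le\Lambda$ imply $\dim\mR\ge u$ and $\Delta_\lambda(\hE_\lambda)\le K\delta^2/\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
As in \citet{soale2026}, compare with $\mG=P_\mR\mE$. The identity
\[
Q_\mR\Gamma=Q_\mR(\Sigma-\hSig)\Gamma(\Omega+\Upsilon)^{-1}
\]
and the bound $\delta^2\le c\Lambda$ show that $\dim\mG=u$ and $d(\mG,\mE)\le K\delta$. By \eqref{eq:align}, each of $R_M$, $R_C$ and $G^*\hM G-\Omega$ has Hilbert--Schmidt norm at most $K\delta$.

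Let $u_0=\dim\mE_0$. By \eqref{eq:null}, $\hM=\hM P_\mR$ annihilates the $u_0$-dimensional subspace $P_\mR\mE_0$ of $\mG$. Thus $G^*\hM G$ has $u_0$ zero eigenvalues. By Weyl's inequality its other eigenvalues are bounded below by a positive constant. Since $\hM\ge0$, the operator $R_M$ vanishes on $\ker(G^*\hM G)$. It follows that $\|R_MN_G^{-1/2}\|_\HS\le K\delta$. Now \eqref{eq:excess} and $N_\perp\ge\lambda$ give $\Delta_\lambda(\hE_\lambda)\le\Delta_\lambda(\mG)\le K\delta^2/\lambda$.
\end{proof}

{\it First-order conditions.} Let $\mG=\hE_\lambda$. Its basis $G$ minimizes
\begin{equation}\label{eq:free}
\log|G^*NG|+\log|G^*A^{-1}G|-2\log|G^*G|
\end{equation}
over all injective maps $\R^u\to\mR$, because \eqref{eq:free} equals $\hJ_\lambda(\ran G)$. Differentiation gives $NGN_G^{-1}+A^{-1}G\Theta=2G$. With $F=R_MN_G^{-1}$, we obtain
\begin{equation}\label{eq:foc}
NG=(G+F)N_G,\qquad A(G-F)=G\Theta,\qquad G^*F=0 .
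\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\mG=\hE_\lambda$. By Lemmas~\ref{lem:excess}(ii) and~\ref{lem:compare}, decreasing $c$ makes $\Delta=\Delta_\lambda(\mG)$ and $x$ as small as we wish. Put
\[
F_0=Q_\mE F,\qquad y^2=\|\Xi G^*\hC\|_\HS^2+\|F_0N_G^{1/2}\|_\HS^2 .
\]

{\it Step 1: $x\le K(y+\delta)$.} We may assume $\|P_\mE Q\|\le x\le1/2$. Any finite-rank operator $R$ with $R=QR$ then satisfies $\|R\|_\HS\le2\|Q_\mE R\|_\HS$. Now
\[
Q_\mE R_M=F_0N_G,\qquad Q_\mE R_C=Q_\mE(\hC-C)-\Xi G^*\hC .
\]
Lemma~\ref{lem:excess}(i) gives the claim.

{\it Step 2: a trace identity.} Let $E=Q_\mE N-AQ_\mE$. By \eqref{eq:foc},
\[
(G-F)^*EG=(\Xi-F_0)^*(\Xi+F_0)N_G-\Theta\,\Xi^*\Xi .
\]
The cross terms cancel in the trace because $N_G$ is symmetric. Using $N_G=A_G-G^*\hC\hC^*G$, we get
\begin{equation}\label{eq:energy}
y^2=\tr\{\Xi^*\Xi(A_G-\Theta)\}-\tr\{(G-F)^*EG\}.
\end{equation}
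The first trace is at most $K\Delta x^2$ by Lemma~\ref{lem:excess}(iii).

{\it Step 3: the second trace.} Let $E_1=Q_\mE\hM P_+$. Both $E_1$ and $Q_\mE\hC$ have Hilbert--Schmidt norm at most $\delta$. By \eqref{eq:null},
\[
E=Q_\mE\hM-\hSig Q_\mE=E_1-E_1^*-\hC\hC^*Q_\mE .
\]
The operator $M$ commutes with $P_+$ and is invertible on its range. Hence, for every $v$,
\[
\|P_+v\|\le K\|Mv\|\le K(\|\hM v\|+\delta\|v\|)\le K(1+\delta\lambda^{-1/2})\|N^{1/2}v\|\le K\|N^{1/2}v\| .
\]
In particular $\|P_+GN_G^{-1/2}\|\le K$. By \eqref{eq:foc}, $(G-F)^*A(G-F)=\Theta\le K$. Since $N\le A$ and $\hC\hC^*\le A$, both $P_+(G-F)$ and $\hC^*(G-F)$ have norm at most $K$. The three parts of $E$ therefore contribute
\begin{align*}
|\tr\{(G-F)^*E_1G\}|&\le\delta x+\delta\,\|F_0N_G^{1/2}\|_\HS\,\|P_+GN_G^{-1/2}\|\le K\delta(x+y),\\
|\tr\{(G-F)^*E_1^*G\}|&\le\|P_+(G-F)\|\,\delta x\le K\delta x,\\
|\tr\{(G-F)^*\hC\hC^*Q_\mE G\}|&\le\|\hC^*(G-F)\|\,\delta x\le K\delta x .
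\end{align*}

Substituting these bounds and Step~1 into \eqref{eq:energy} gives
\[
y^2\le K\Delta(y+\delta)^2+K\delta(y+\delta).
\]
For small $\Delta$ this forces $y\le K\delta$, and then $x\le K\delta$. Finally, $n\lambda_n\to\infty$ implies $P(\delta_n^2\le c\lambda_n)\to1$, which proves \eqref{eq:uniform}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
We may replace $\hJ_{\lambda_n}$ by $\Delta_{\lambda_n}\ge0$ in the criterion. By Lemma~\ref{lem:compare}, its minimum in dimension $u$ is $ua_n+o_P(a_n)$. In any larger dimension it is at least $(u+1)a_n$. In any smaller dimension, $\|Q\Gamma\|_\HS\ge1$. Lemma~\ref{lem:excess}(ii) then bounds the criterion below by a positive constant, with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Applying $Q$ to the second equation in \eqref{eq:foc} eliminates $\Theta$, and with it the inverse of $A$:
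\begin{equation}\label{eq:invfree}
Q(\hSig+\lambda)\,Q\hM G\,N_G^{-1}=Q\hSig G .
\end{equation}
Suppose that $\rho=x+\delta$ is small. All remainders below are in Hilbert--Schmidt norm and are uniform in $\lambda$. By \eqref{eq:align},
\[
G=\Gamma+\Xi+O(x^2),\qquad Q=Q_\mE-\Xi\Gamma^*-\Gamma\Xi^*+O(x^2).
\]
It follows that
\begin{align*}
Q\hM G&=\Sigma\Xi-\Xi\Omega+Q_\mE\hM\Gamma+O(\rho^2),\\
Q\hSig G&=\Sigma\Xi-\Xi(\Omega+\Upsilon)+Q_\mE\hSig\Gamma+O(\rho^2).
\end{align*}
Also $N_G^{-1}=\Omega_\lambda^{-1}+O(\rho)$, because $\Omega>0$. Hence \eqref{eq:invfree} becomes
\begin{equation}\label{eq:lin}
\mathcal L_\lambda\Xi=Q_\mE\hSig\Gamma-(\Sigma+\lambda)Q_\mE\hM\Gamma\,\Omega_\lambda^{-1}+O(\rho^2),
\end{equation}
where $\mathcal L_\lambda\Xi=(\Sigma^2\Xi-2\Sigma\Xi\Omega+\Xi\Omega^2)\Omega_\lambda^{-1}+\Xi\Upsilon$.

In the basis $(v_j)$, the map $\mathcal L_\lambda$ multiplies row $j$ of $\Xi$ by $L(\mu_j,\lambda)$, where
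\[
L(\mu,\lambda)=(\mu-\Omega)^2\Omega_\lambda^{-1}+\Upsilon .
\]
If $a^\top L(\mu,\lambda)a=0$, then $M\Gamma a=\mu\Gamma a$ and $C^*\Gamma a=0$. So $\Gamma a$ is orthogonal to $\ran(M^jC)$ for all $j$, and $a=0$. (This is the Hautus test of control theory.) By compactness, $L(\mu,\lambda)\ge cI$ on $[0,\bar\kappa]\times[0,\Lambda]$. Thus $\mathcal L_\lambda^{-1}$ is uniformly bounded and norm continuous on $[0,\Lambda]$. Equation \eqref{eq:lin} now gives $x\le K\delta+K(x+\delta)^2$. If $c_0$ and $\delta$ are small enough, then $x\le K\delta$ and $\rho^2=O_P(n^{-1})$.

The sample means of $\widetilde\Phi$ and $\varepsilon$, and the sample covariance of $\varepsilon$ with $W$, are $O_P(n^{-1/2})$. Since $Q_\mE\varepsilon=V$,
\[
Q_\mE\hSig\Gamma=\frac1n\sum_iV_iT_i^\top+O_P(n^{-1}),\qquad Q_\mE\hM\Gamma=\frac1n\sum_iV_i(\Gamma^*\varepsilon_i)^\top+O_P(n^{-1}).
\]
The summands are centered and square integrable. Inverting \eqref{eq:lin} gives $\Xi=n^{-1}\sum_i\psi_{\lambda,i}+O_P(n^{-1})$, and the expansion of $Q$ gives \eqref{eq:linear}. The limit law follows from the Hilbert-space central limit theorem for the two averages and the norm continuity of their coefficients in $\lambda$.
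\end{proof}

\subsection{Proofs for the range of consistency}
For $z\ge\lambda$, $0<\eta\le1/2$ and $\mu\ge0$, define
\[
\phi_z(\mu)=\frac{(\mu+\lambda-z)^2}{\mu+\lambda}+\eta z .
\]
The next two lemmas are deterministic. Both rest on the identity
\begin{equation}\label{eq:pencil}
N/z+zA^{-1}-(2-\eta)=z^{-1}\{\phi_z(\hSig)-\hC\hC^*\}.
\end{equation}
We write $\hS_t'=\hC^*(\hSig+t)^{-2}\hC$ for the derivative of $\hS_t$.

\begin{lemma}\label{lem:lift}
Let $\lambda\le\tau$ and $0<\chi\le1/24$. Suppose that $t\hS'_t\le\chi\hS_t$ for all $t\in[\lambda,\tau]$. Then every $u$-dimensional $\mG\subseteq\mR$ satisfies
\[
\hJ_{\lambda+\tau^2}(\mG)\le\hJ_\lambda(\mG)+u(24\chi+\tau).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Take $\eta=12\chi$ and $z\in[\lambda,\tau]$. We have $\phi_z(\mu)\ge\max(\mu-2z,\eta z)$. Hence $\mu+z-\phi_z(\mu)\le3z$ and $\mu+z\le4\phi_z(\mu)/\eta$, so
\[
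\frac1{\phi_z(\mu)}\le\frac1{\mu+z}+\frac{12z}{\eta(\mu+z)^2}.
\]
Therefore $\hC^*\phi_z(\hSig)^{-1}\hC\le I-\hS_z+\chi^{-1}z\hS_z'\le I$. This is equivalent to $\hC\hC^*\le\phi_z(\hSig)$. By \eqref{eq:pencil},
\begin{equation}\label{eq:lower}
N/z+zA^{-1}\ge2-\eta\qquad(\lambda\le z\le\tau).
\end{equation}

Let $\alpha_1\le\dots\le\alpha_u$ and $\theta_1\le\dots\le\theta_u$ be the eigenvalues of $N_G$ and $\Theta$. The span of the first $i$ eigenvectors of $N_G$ and that of the last $u-i+1$ eigenvectors of $\Theta$ share a unit vector $a$. For $g=Ga$ we have $\langle g,Ng\rangle\le\alpha_i$ and $\langle g,A^{-1}g\rangle\le1/\theta_i$. If $\alpha_i\le\tau$, then \eqref{eq:lower} with $z=\alpha_i\ge\lambda$ gives $\alpha_i\ge(1-\eta)\theta_i$.

In \eqref{eq:schur}, the constraint forces $\|v\|\ge\|a\|$. Increasing $\lambda$ by $\tau^2$ thus increases $\Theta$ by at least $\tau^2I$, while it increases $N_G$ by exactly $\tau^2I$. Consequently,
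\[
\hJ_{\lambda+\tau^2}(\mG)-\hJ_\lambda(\mG)\le\sum_{i=1}^u\log\frac{1+\tau^2/\alpha_i}{1+\tau^2/\theta_i}.
\]
A term with $\alpha_i>\tau$ is at most $\tau$. Any other term is at most $\log\max(1,\theta_i/\alpha_i)\le-\log(1-\eta)\le24\chi$.
\end{proof}

\begin{lemma}\label{lem:spurious}
Suppose that $a^\top t\hS_t'a\ge\chi\,a^\top\hS_ta$ for some unit vector $a$, some $t\ge\lambda$ and some $\chi\in(0,1]$. Then a line $\mG\subseteq\mR$ satisfies $\hJ_\lambda(\mG)\le-(\chi/55)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spurious}]
Put $w=\hC a$ and $\eta=(\chi/55)^2$. For an orthonormal eigenbasis $(\widehat v_j)$ of $\hSig$ on $\mR$, place mass $\langle w,\widehat v_j\rangle^2/\widehat\mu_j$ at $\widehat\mu_j$. The total mass is at most one because $w\otimes w\le\hSig$. Place the remaining mass at zero, and call the resulting probability measure $\varpi$. Then
\[
a^\top\hS_ta=\int\frac{t}{t+\mu}\,d\varpi,\qquad a^\top t\hS_t'a=\int\frac{t\mu}{(t+\mu)^2}\,d\varpi,
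\]
and $\langle w,\phi_z(\hSig)^{-1}w\rangle=\int\mu/\phi_z(\mu)\,d\varpi$.

Write $b=\mu+\lambda$. If $\lambda\le z\le b/2$, then $\phi_z(\mu)-\mu=\lambda-2z+z^2/b+\eta z\le0$. If $b\le z\le(1+\sqrt\eta)b$, then $\phi_z(\mu)\le3\eta b$ and $t+z\le3(t+\mu)$. Thus, for all $z\ge\lambda$,
\[
\frac{\mu}{\phi_z(\mu)}-1\ge\frac{\mu}{3\eta b}\,\mathbf 1\{b\le z\le(1+\sqrt\eta)b\}-\mathbf 1\{z>b/2\},
\]
and so
\[
\int_\lambda^\infty\Big\{\frac{\mu}{\phi_z(\mu)}-1\Big\}\frac{t\,dz}{(t+z)^2}\ge\frac1{27\sqrt\eta}\,\frac{t\mu}{(t+\mu)^2}-\frac{2t}{t+\mu}.
\]
The $\varpi$-integral of the right side is at least $(55/27-2)\,a^\top\hS_ta>0$. Hence some $z$ has $\langle w,\phi_z(\hSig)^{-1}w\rangle>1$.

Let $g\in\mR$ be the unit vector proportional to $\phi_z(\hSig)^{-1}w$. Then
\[
\langle g,\phi_z(\hSig)g\rangle<\langle g,w\rangle^2\le\|\hC^*g\|^2 .
\]
By \eqref{eq:pencil}, $\langle g,Ng\rangle/z+z\langle g,A^{-1}g\rangle<2-\eta$. The arithmetic--geometric mean inequality gives $\hJ_\lambda(\spn g)\le2\log(1-\eta/2)\le-\eta$.
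\end{proof}

\begin{lemma}\label{lem:df}
Either $\nu(\lambda)\ge n/2$ or $\chi_n(\lambda)\ge1/\{8\nu(\lambda)+2\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:df}]
If no $\widehat\mu_j$ exceeds $\lambda$, the first alternative holds. Otherwise let $t$ be the smallest $\widehat\mu_j$ exceeding $\lambda$, so that $t\nu'(t)\ge1/4$. At most $2\nu(\lambda)$ eigenvalues lie below $t$. For the others, $t/(t+\widehat\mu_j)\le2t\widehat\mu_j/(t+\widehat\mu_j)^2$. Hence $\nu(t)\le2\nu(\lambda)+2t\nu'(t)$, and we divide by $t\nu'(t)$.
\end{proof}

{\it Matrix notation.} Let $\mathbf W$ have rows $W_i^\top$, and put $L_t=I-H_t-n^{-1}\mathbf 1\mathbf 1^\top$. Then
\begin{equation}\label{eq:SL}
\hS_t=n^{-1}\hSig_W^{-1/2}\mathbf W^\top L_t\mathbf W\,\hSig_W^{-1/2}.
\end{equation}
The matrices $L_t$ increase with $t$, satisfy $0\le L_t\le I$, and have trace $\nu(t)-1$. Comparing eigenvalues gives
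\begin{equation}\label{eq:Lder}
tL_t'=H_t(I-H_t),\qquad tL_t'\le L_t,\qquad tL'_t\le2(L_{2t}-L_t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Invertible affine maps of $W$ leave the estimator and the envelope unchanged, so assume $\E W=0$ and $\Sigma_W=I$. Assumption~\ref{ass:cond}(a) gives
\[
W=b^*\widetilde\Phi+\xi,\qquad b=\Gamma(\Omega+\Upsilon)^{-1}\Gamma^*C,\qquad \E(\xi\mid\mZ)=0 .
\]
The matrix $S_0=\cov(\xi)=I-C^*b$ is positive definite and has determinant $|\Omega|/|\Omega+\Upsilon|$. Thus $\Omega>0$. By Theorem~\ref{thm:clt}, it suffices to prove uniform consistency. Put $\tau=n^{-1/4}$. Theorem~\ref{thm:rate} handles $\lambda\ge\tau$, so only $\lambda\in[\lambda_n,\tau]$ remains. Write $\mathbf W=\mathbf W_0+\bm\xi$ for the corresponding split of the data matrix.

{\it Step 1: the signal is negligible.} We have
\begin{equation}\label{eq:signal}
\mathbf W_0^\top L_t\mathbf W_0=nt\,b^*\hSig(\hSig+t)^{-1}b\le Knt .
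\end{equation}
The ratio $t/\nu(t)$ increases with $t$, and $\nu(\tau)\ge n-\bar\kappa/\tau\ge n/2$ for large $n$. So the right side of \eqref{eq:signal} is at most $K\tau\nu(t)$ for $t\le\tau$.

{\it Step 2: the noise concentrates.} Let $\Psi(t)=\bm\xi^\top L_t\bm\xi$. Its conditional mean given $\mZ_1,\dots,\mZ_n$ is $\bar\Psi(t)=\sum_i(L_t)_{ii}\cov(\xi_i\mid\mZ_i)$. For $t\le t'$,
\begin{equation}\label{eq:mean}
\bar\Psi(t)\ge\sigma^2\{\nu(t)-1\},\qquad 0\le\bar\Psi(t')-\bar\Psi(t)\le K\{\nu(t')-\nu(t)\}.
\end{equation}
Conditionally, the $\xi_i$ are independent and centered, with bounded fourth moments. Each entry of $\Psi(t)$ thus has conditional variance at most $K\tr L_t^2\le K\nu(t)$.

Extend these functions to $t\in[0,\infty]$ by continuity. Fix $\epsilon\in(0,1)$ and $\nu_0\in(0,n)$. Let $t_0$ be the smallest $t$ with $\nu(t)\ge\nu_0$. Choose a finite grid $t_0<t_1<\cdots$, ending at $\infty$, with $\nu(t_{k+1})=\min\{n,(1+\epsilon)\nu(t_k)\}$. Apply Chebyshev's inequality at each point and sum the geometric series. Outside an event of conditional probability $K/(\epsilon^3\nu_0)$, we get $\|\Psi(t_k)-\bar\Psi(t_k)\|\le\epsilon\nu(t_k)$ for all $k$. Monotonicity of $\Psi$ and \eqref{eq:mean} then give $\|\Psi(t)-\bar\Psi(t)\|\le K\epsilon\nu(t)$ whenever $\nu(t)\ge\nu_0$. By Lemma~\ref{lem:df}, $\nu(\lambda_n)\to\infty$ in probability. Since $\epsilon$ and $\nu_0$ are arbitrary,
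\begin{equation}\label{eq:ulln}
\sup_{t\ge\lambda_n}\|\Psi(t)-\bar\Psi(t)\|/\nu(t)=o_P(1).
\end{equation}

{\it Step 3: the hypothesis of Lemma~\ref{lem:lift}.} For $t\ge\lambda_n$, concavity gives $\nu(2t)-\nu(t)\le t\nu'(t)\le\chi_n(\lambda_n)\nu(t)$. From \eqref{eq:Lder}, \eqref{eq:mean} and \eqref{eq:ulln} we obtain, uniformly in $t\ge\lambda_n$,
\[
\bm\xi^\top L_t\bm\xi\ge\{\sigma^2-o_P(1)\}\nu(t),\qquad \bm\xi^\top tL_t'\bm\xi\le o_P(1)\,\nu(t).
\]
For any $L\ge0$,
\[
\tfrac12\bm\xi^\top L\bm\xi-\mathbf W_0^\top L\mathbf W_0\le\mathbf W^\top L\mathbf W\le2\bm\xi^\top L\bm\xi+2\mathbf W_0^\top L\mathbf W_0 .
\]
By Step~1, \eqref{eq:SL} and \eqref{eq:Lder}, there is therefore a positive $\chi=o_P(1)$ with $t\hS'_t\le\chi\hS_t$ for all $t\in[\lambda_n,\tau]$.

{\it Step 4: comparison at a larger penalty.} Insert $G=\hSig\Gamma$ into \eqref{eq:free} and use $\hSig A^{-1}\hSig\le\hSig$. Uniformly in $\lambda\le\tau$,
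\begin{align*}
\hJ_\lambda(\hE_\lambda)&\le\log|\Gamma^*\hSig(\hM+\tau)\hSig\Gamma|+\log|\Gamma^*\hSig\Gamma|-2\log|\Gamma^*\hSig^2\Gamma|\\
&=\log|\Omega|-\log|\Omega+\Upsilon|+o_P(1)=\log|S_0|+o_P(1).
\end{align*}
The sample covariance of $\Phi$ with $\xi$ is $O_P(n^{-1/2})$. Hence $n^{-1}\bm\xi^\top H_{\tau^2}\bm\xi=O_P\{(n\tau^2)^{-1}\}=o_P(1)$. Together with \eqref{eq:SL}, \eqref{eq:signal} and the Cauchy--Schwarz inequality, this shows that $\hS_{\tau^2}\to S_0$ in probability. Since $\hS_{\lambda+\tau^2}\ge\hS_{\tau^2}$, Lemma~\ref{lem:lift} yields
\[
\Delta_{\lambda+\tau^2}(\hE_\lambda)\le\hJ_\lambda(\hE_\lambda)+u(24\chi+\tau)-\log|\hS_{\tau^2}|\le o_P(1),
\]
uniformly on $[\lambda_n,\tau]$. Lemma~\ref{lem:excess}(ii), applied with penalty $\lambda+\tau^2$, gives uniform consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
There is $\chi\in(0,1)$ with $P\{\chi_n(\lambda_n)>\chi\}>\chi$ along a subsequence. Put $\eta=\{\chi/(48\cdot55)\}^2$. Let $g_0$ be a unit eigenvector of $\Sigma$ with eigenvalue $\mu>0$, and choose $\alpha>0$ with $\log(1+\alpha^2\mu)<\eta$. Define
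\[
W=\alpha\langle g_0,\widetilde\Phi\rangle(1,0,\dots,0)^\top+\xi,
\]
where $\xi$ is uniform on $[-\sqrt3,\sqrt3]^q$ and independent of $\mZ$. Then $\ran\beta=\spn g_0$ and $Mg_0=\mu(1+\alpha^2\mu)^{-1}g_0$. The model therefore has all the stated properties.

For a unit vector $g\in\mR$ and any $\lambda>0$, the inequality $\langle g,A^{-1}g\rangle\ge1/\langle g,Ag\rangle$ gives
\[
\hJ_\lambda(\spn g)\ge\log\frac{\langle g,\hM g\rangle+\lambda}{\langle g,\hSig g\rangle+\lambda}\ge\log\frac{\langle g,\hM g\rangle}{\langle g,\hSig g\rangle}.
\]
The population value of the last expression at $g_0$ exceeds $-\eta$. So there is $\epsilon_0>0$ such that, with probability tending to one, every line within distance $\epsilon_0$ of $\mE$ has $\hJ_{\lambda_n}>-\eta$.

Now condition on $\mZ_1,\dots,\mZ_n$ with $\chi_n(\lambda_n)>\chi$, and choose $t\ge\lambda_n$ with $t\nu'(t)>\chi\nu(t)$. The second column $w$ of $\mathbf W$ has independent entries with mean zero, variance one and fourth moment below three. So $w^\top tL_t'w$ has mean $t\nu'(t)$ and second moment at most $3\{t\nu'(t)\}^2$. By the Paley--Zygmund inequality, it is at least $t\nu'(t)/2$ with probability at least $1/12$. By Markov's inequality, $w^\top L_tw>24\nu(t)$ has probability at most $1/24$. Thus, with conditional probability at least $1/24$,
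\[
w^\top tL_t'w\ge(\chi/48)\,w^\top L_tw .
\]
On this event, \eqref{eq:SL} and Lemma~\ref{lem:spurious} give a line with $\hJ_{\lambda_n}\le-\eta$. Along the subsequence, all minimizers are therefore farther than $\epsilon_0$ from $\mE$ with probability at least $\chi/24-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
For $t\ge\lambda$ we have $t\nu'(t)\le\tr H_\lambda$ and $\nu(t)\ge n-\tr H_\lambda$. Next, $\tr H_\lambda=\tr\omega(\hSig)$ for the increasing concave function $\omega(\mu)=\mu/(\mu+\lambda)$. For any unit vector $v$, two applications of Jensen's inequality and $\E\hSig\le\Sigma$ give $\E\langle v,\omega(\hSig)v\rangle\le\omega(\langle v,\Sigma v\rangle)$. Summing over an eigenbasis of $\Sigma$ gives $\E\tr H_\lambda\le\mathcal N(\lambda)$, and Markov's inequality applies. Finally, $\tr\Sigma<\infty$ and dominated convergence give $\lambda\mathcal N(\lambda)\to0$ as $\lambda\to0$. Hence $\mathcal N(c/n)=o(n)$ for every $c>0$.
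\end{proof}

\subsection{Proofs for Stage 2}
\begin{proof}[Proof of Theorem~\ref{thm:stage2}]
A common rotation or translation of the scores leaves the slopes $\widehat b_{jk}$ unchanged. By \eqref{eq:uniform}, \eqref{eq:align} and $\|\widetilde\Phi\|\le2\bar\kappa^{1/2}$, we may assume that
\[
\epsilon=\max_i\|\widehat U_i-U_i\|=O_P(n^{-1/2}).
\]
Since $s\ge3$, (D3) gives $\epsilon/h^2=o_P(1)$. Fix $k$ and drop it from the notation.

{\it Step 1: replacing the scores.} Put $z_{ij}=(U_i-U_j)/h$ and $I_j=\{i:\|z_{ij}\|\le2\}$. Let $E_x$ extract the coordinates belonging to $\X$, and define
\[
\Pi_j=\frac1{nh^s}\sum_i(\mK vv^\top)(z_{ij}),\qquad \ell_{ij}=\frac1{nh^{s+1}}E_x\Pi_j^{-1}(\mK v)(z_{ij}).
\]
The slope computed from the true scores is $b_j=\sum_i\ell_{ij}f(Y_i)$. Apply Bernstein's inequality conditionally on $U_j$, and then a union bound over $j$. By (D1) and (D3), with probability tending to one, $\#I_j\le Knh^s$ and $\Pi_j\ge cI$ for all $j$. This event depends only on the $U_i$, and we work on it. There $\|\ell_{ij}\|\le K(nh^{s+1})^{-1}\mathbf 1\{i\in I_j\}$.

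The functions $\mK v$ and $\mK vv^\top$ are Lipschitz and vanish for $\|z\|>\sqrt2$. Replacing $U_i$ by $\widehat U_i$ moves each $z_{ij}$ by at most $2\epsilon/h$. It therefore changes $\Pi_j$ and $\Pi_j^{-1}$ by at most $K\epsilon/h$, and $\ell_{ij}$ by at most $K\epsilon(nh^{s+2})^{-1}\mathbf 1\{i\in I_j\}$. Hence
\begin{equation}\label{eq:replace}
\max_j\|\widehat b_j-b_j\|=O_P(n^{-1/2}h^{-2}).
\end{equation}

{\it Step 2: noise.} Local linear fits reproduce affine functions. So $b_j=g_j+\beta_j+\zeta_j$, where $g_j=\nabla_xm(U_j)$,
\[
\zeta_j=\sum_i\ell_{ij}\{f(Y_i)-m(U_i)\},\qquad \beta_j=h^2\sum_i\ell_{ij}\rho_j(z_{ij}),
\]
and $\rho_j(z)=h^{-2}\{m(U_j+hz)-m(U_j)-hz^\top\nabla m(U_j)\}$. Given the $U_i$, the errors $f(Y_i)-m(U_i)$ are independent, centered and bounded. Since $i\in I_j$ if and only if $j\in I_i$, we have $\sum_j\|\ell_{ij}\|\le K/h$. Computing conditional variances gives
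\begin{equation}\label{eq:noise}
\frac1n\sum_j\|\zeta_j\|^2=O_P\{(nh^{s+2})^{-1}\},\qquad \frac1n\sum_j\zeta_jg_j^\top=O_P(n^{-1/2}h^{-1}).
\end{equation}

{\it Step 3: bias.} By (D4), $|\rho_j(z)|\le K$ for $\|z\|\le2$, so $\|\beta_j\|\le Kh$ for all $j$. Call $j$ interior if the ball of radius $2h$ about $U_j$ lies in $\mathcal D$. The proportion of other indices is $O_P(\pi_h)$. Let $p_U$ be the density of $U$. Bernstein's inequality and the Lipschitz property of $p_U$ give, uniformly over interior $j$,
\begin{align*}
\Pi_j&=p_U(U_j)\int\mK vv^\top dz+O_P(h),\\
\frac1{nh^s}\sum_i(\mK v\rho_j)(z_{ij})&=p_U(U_j)\int\mK v\rho_j\,dz+O_P(h).
\end{align*}
Here we used $\{\log n/(nh^s)\}^{1/2}=o(h)$. By (D2), $\int\mK vv^\top dz$ is diagonal, and its $\X$-block is $c_xI$ for some $c_x>0$. Hence
\[
\beta_j=hc_x^{-1}\int\mK(z)z_x\rho_j(z)\,dz+O_P(h^2).
\]
By (D5) and continuity, $Q_\B\nabla_xm=0$ on the ball about an interior $U_j$. The reflection $z_x\mapsto(P_\B-Q_\B)z_x$ thus preserves $\mK\rho_j$ and reverses $Q_\B z_x$. So $Q_\B$ annihilates the last integral, and
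\begin{equation}\label{eq:bias}
\frac1n\sum_j\|Q_\B\beta_j\|=O_P(h^2+h\pi_h).
\end{equation}

{\it Step 4: the subspace.} Let $r_n$ be the rate in \eqref{eq:stage2}. Since $Q_\B g_j=0$ almost surely,
\[
Q_\B\widehat b_j\widehat b_j^\top=Q_\B(\widehat b_j-g_j)g_j^\top+Q_\B(\widehat b_j-g_j)(\widehat b_j-g_j)^\top .
\]
By \eqref{eq:replace}--\eqref{eq:bias} and $\|\beta_j\|\le Kh$, the average of the first term and $n^{-1}\sum_j\|\widehat b_j-g_j\|^2$ are both $O_P(r_n)$. Summing over $k$ gives $Q_\B\widehat{\mathsf M}=O_P(r_n)$, and $\widehat{\mathsf M}\to\mathsf M$ in probability. Let $\widehat{\mathsf D}$ be the diagonal matrix of the leading $d_x$ eigenvalues of $\widehat{\mathsf M}$. Its inverse is $O_P(1)$, so
\[
Q_\B\widehat\B=Q_\B\widehat{\mathsf M}\widehat\B\widehat{\mathsf D}^{-1}=O_P(r_n).
\]
This proves \eqref{eq:stage2}. The remaining eigenvalues are at most $\|Q_\B\widehat{\mathsf M}Q_\B\|=O_P(r_n)$. The stated threshold tends to zero and is of larger order than $r_n$, which proves the last claim.
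\end{proof}

\subsection{Proofs for the examples}
The centered Gram matrix is the compression of the uncentered one to $\mathbf 1^\perp$, so their eigenvalues interlace.

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) Sufficiency is in Proposition~\ref{prop:eff}. Suppose that $\liminf n\lambda_n=0$. Choose $2\le n_1<n_2<\cdots$ with $n_k\lambda_{n_k}\le4^{-k}$ and $\prod_{l<k}n_l^3\le n_k/k$. Let $(e_{k,j})$ be orthonormal, let the $I_k$ be independent and uniform on $\{1,\dots,n_k^3\}$, and set $\mZ=\sum_k2^{-k/2}e_{k,I_k}$.

Take $n=n_k$. The probability that two observations share an index at some level $l\ge k$ is at most $\sum_{l\ge k}1/n_l=o(1)$. Otherwise the uncentered Gram matrix is $\rho\mathbf K_0+(1-\rho)I$, where $\rho=\exp(-\gamma2^{2-k})$ and $\mathbf K_0$ is the Gram matrix of the first $k-1$ levels. The rank of $\mathbf K_0$ is at most $n/k$. Hence $n-o(n)$ of the $\widehat\mu_j$ equal $t=(1-\rho)/n$. For large $k$ we have $t\ge\lambda_n$, and so $\chi_n(\lambda_n)\ge1/4-o(1)$.

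(b) We have $\|\kappa(\cdot,z)-\kappa(\cdot,z')\|^2\le2\gamma\|z-z'\|$. The support has a net of $k$ points with radius $Kk^{-1/D}$. Projecting onto the span of their features gives $\sum_{j>k}\widehat\mu_j\le Kk^{-1/D}$. Hence
\[
\widehat\mu_j\le Kj^{-1-1/D},\qquad \tr H_\lambda\le k+Kk^{-1/D}/\lambda .
\]
If $n^{1+1/D}\lambda_n\to\infty$, take $k=\lceil\epsilon n\rceil$ with $\epsilon$ arbitrarily small. This gives $\tr H_{\lambda_n}=o(n)$, and Proposition~\ref{prop:eff} applies.

For the converse, put $\epsilon=cn^{-1/D}$ with $c$ small. The expected number of observations with a neighbor within distance $\epsilon$ is at most $n/4$. With probability at least $1/2$, there are thus at least $n/2$ points at mutual distance greater than $\epsilon$. Let $\omega$ be a smooth even function supported in the unit ball, with $\omega(0)=1$. At frequency $w$, the Fourier transform of $\omega(\cdot/\epsilon)$ has modulus at most
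\[
K\epsilon^D(1+\epsilon\|w\|)^{-D-1}\le K\epsilon^{-1}(1+\|w\|)^{-D-1}.
\]
The spectral density of $\kappa$ is proportional to $(\gamma^2+\|w\|^2)^{-(D+1)/2}$. On the separated points, Fourier inversion therefore gives
\[
\sum_ia_i^2=\sum_{i,j}a_ia_j\,\omega\{(\mZ_i-\mZ_j)/\epsilon\}\le K\epsilon^{-1}\sum_{i,j}a_ia_j\kappa(\mZ_i,\mZ_j).
\]
By interlacing and the upper bound above, $\widehat\mu_j\asymp n^{-1-1/D}$ for $n/4\le j\le n/2-1$. Suppose that $\lambda_n\le t_n=K'n^{-1-1/D}$ along a subsequence. Then $t_n\nu'(t_n)\ge c'n$ for some $c'>0$, so $\chi_n(\lambda_n)\ge c'$ with probability at least $1/2$.

(c) We first show that, with probability tending to one,
\begin{equation}\label{eq:gauss}
|\log\widehat\mu_j+j\log n|\le Kn\qquad(1\le j\le n-1).
\end{equation}
Use the expansion $\kappa(z,z')=e^{-\gamma z^2-\gamma z'^2}\sum_{l\ge0}(2\gamma zz')^l/l!$. The terms with $l<j-1$ have total rank at most $j-1$, so
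\[
\widehat\mu_j\le\sum_{l\ge j-1}(2\gamma)^l/l!\le K^n/j! .
\]
Keeping only the terms with $l<j$ shows that the Gram matrix of $\mZ_1,\dots,\mZ_j$ has least eigenvalue at least $K^{-n}\|\mathbf V_j^{-1}\|^{-2}/j!$, where $\mathbf V_j$ is their Vandermonde matrix. The entries of $\mathbf V_j^{-1}$ are coefficients of Lagrange polynomials. All points lie in $[0,1]$, so these entries are bounded by
\[
2^n\max_{i\le n}\prod_{l\le n,\,l\ne i}|\mZ_i-\mZ_l|^{-1}.
\]
Conditioning on $\mZ_i$ and using the bounded density gives $\E\prod_{l\ne i}|\mZ_i-\mZ_l|^{-1/2}\le K^n$. By Markov's inequality and a union bound, the displayed quantity is at most $K^n$, for a larger $K$, with probability tending to one. Interlacing then gives $\widehat\mu_j\ge K^{-n}/(j+1)!$ for $j\le n-1$. Since $\log j!=j\log n+O(n)$ uniformly in $j\le n$, \eqref{eq:gauss} follows.

By \eqref{eq:gauss}, for each $t>0$ at most $Kn/\log n$ indices have $\widehat\mu_j/t\in[e^{-n},e^n]$. Hence $\sup_tt\nu'(t)=O_P(n/\log n)$. For $0<\theta<1$, \eqref{eq:gauss} also gives $\nu(\lambda_n)=(1-\theta)n+o_P(n)$. This proves admissibility and the limit of $n^{-1}\tr H_{\lambda_n}$. For $\theta>1$ it gives $\nu(\lambda_n)\to1$ in probability, and Lemma~\ref{lem:df} yields $\chi_n(\lambda_n)\ge1/10-o_P(1)$.
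\end{proof}

\end{document}
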